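# EXISTENCE OF MARGINAL LOGISTIC MODELS FOR BINARY SPATIAL DATA

Claude

*Autonomous unpublished manuscript*

This paper asks when a binary random field in the plane can have a given logistic mean together with the correlation $\exp(-\lambda\|s-t\|)$. For any norm, we show that such fields exist at every common scaling of the linear predictor and $\lambda$ if and only if the predictor is a superposition of ridge functions with slopes at most $2\lambda$. The fields are obtained from an exactly solvable model on arrangements of lines. Exact parameter spaces follow for linear trends, distances to a source, and row and column effects. For binary covariates on a grid, the largest possible effect has order $\lambda^2$ under the $L_1$ distance, unless the covariate depends only on the row or only on the column. For random binary covariates under the Euclidean distance, it has order $\lambda^{3/2}$ up to logarithms. An explicit likelihood and a Berry–Esseen bound are also given.

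**1. Introduction.** Consider a plantation in which each tree is recorded as alive or dead. The risk of death may depend on a pest, on the distance to a road or simply on position, and neighboring trees tend to share their fate. A standard analysis posits a logistic regression for the risk, an exponential variogram for the dependence and nothing else. One question comes before estimation and testing: is there any binary random field with these means and correlations?

To formalize it, fix a norm $\|\cdot\|$ on $\mathbb R^2$, a number $\lambda>0$ and a real function $\eta$ on a set of sites. We say that the model $\mathcal M(\eta,\lambda)$ *exists* on this set if there are random variables $Y(s)\in\{0,1\}$ with

$$(1.1)\qquad EY(s)=\theta(s)=\frac{e^{\eta(s)}}{1+e^{\eta(s)}},\qquad \operatorname{corr}\{Y(s),Y(t)\}=e^{-\lambda\|s-t\|}.$$

Estimating equations for moment specifications of this kind were proposed by Albert and McShane [1]. Lin and Clayton [9] studied quasi-likelihood asymptotics under (1.1), with an $L_p$ norm, binary covariates and an optional nugget. They left spatial trends, and the description of the processes satisfying their cumulant assumption, for later work. Such analyses presuppose that the model exists, which is not automatic for binary data [6].

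For sites on a line the problem is solved: a Markov chain realizes (1.1) whenever each pair of sites can be realized [4]. In the plane, the exact constructions known to us have constant mean. They include the mosaic of Switzer [16], the lattice fields of Pickard [11] and the polygonal fields of Arak and Surgailis [3]. The nonhomogeneous polygonal fields in [15, 17] vary the intensity of edges but treat the colors symmetrically. The recent characterizations of indicator variograms in [7] also assume a constant mean.

For varying means, the methods in [8, 12] must be checked numerically case by case, and the exact test is a linear program with $2^N$ unknowns for $N$ sites [18]. The construction in [10] multiplies the desired correlation by a factor depending on the means. We know of no earlier proof that (1.1) exists in the Euclidean plane even for a linear trend.

We first recall the elementary restriction on the model. Under (1.1),

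$$(1.2)\qquad P\{Y(s)=1,Y(t)=0\}=\theta(s)\{1-\theta(t)\}\Big[1-e^{-\lambda\|s-t\|-\{\eta(s)-\eta(t)\}/2}\Big].$$

Thus a pair of sites can be realized exactly when it satisfies the Fréchet bound

$$(1.3)\qquad |\eta(s)-\eta(t)|\le 2\lambda\|s-t\|.$$

Section 2 identifies the condition that takes the place of (1.3) in the plane and constructs the fields. Section 3 applies the results to trends and binary covariates. Section 4 discusses extensions and the cases that remain open.

**2. Existence of fields with logistic means.** Let $\mathbf n_\phi=(\cos\phi,\sin\phi)$. Every norm or seminorm on the plane has a representation

$$(2.1)\qquad \|s\|=\int_{[0,\pi)}|s\cdot\mathbf n_\phi|\,\omega(d\phi)$$

with a unique finite measure $\omega$ ([13], Section 3.5). The Euclidean norm $|\cdot|$ has $\omega=d\phi/2$, and the $L_1$ norm has unit masses at $0$ and $\pi/2$.

NOTATION. (a) The line $\{s:s\cdot\mathbf n_\phi=p\}$ is denoted by $\ell=(\phi,p)$. We put $H_\ell(s)=1\{s\cdot\mathbf n_\phi>p\}$ and $\mu(d\ell)=\omega(d\phi)\,dp$. (b) We write $\sigma=\{\theta(1-\theta)\}^{1/2}$ and $Z=(Y-\theta)/\sigma$. (c) $D$ is an open convex subset of $\mathbb R^2$. (d) The positive constants $c$ and $C$ may change from line to line.

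By (2.1), the lines separating $s$ from $t$ have measure

$$(2.2)\qquad \int|H_\ell(s)-H_\ell(t)|\,\mu(d\ell)=\|s-t\|.$$

A bounded measurable function $u$ is called a *density* of $\eta$ on $D$ if

$$(2.3)\qquad \eta(s)-\eta(t)=\int u(\ell)\{H_\ell(s)-H_\ell(t)\}\,\mu(d\ell),\qquad s,t\in D.$$

Equivalently, $\eta(s)$ is a constant plus $\int f_\phi(s\cdot\mathbf n_\phi)\,\omega(d\phi)$, where $f_\phi(z)=\int_0^z u(\phi,p)\,dp$. The *ridge norm* $R_D(\eta)$ is the infimum of $\sup|u|$ over all densities, and is infinite if there is none. A finite infimum is attained, by weak* compactness.

By (2.2), $R_D(\eta)$ is at least the Lipschitz constant of $\eta$. For linear functions the two agree:

$$(2.4)\qquad R_D(\boldsymbol\beta\cdot s)=\|\boldsymbol\beta\|_*,$$

where $\|\cdot\|_*$ is the dual norm. Indeed, (2.1) embeds the normed plane isometrically in $L^1(\omega)$, so the Hahn–Banach theorem gives $\boldsymbol\beta\cdot s=\int u(\phi)\,s\cdot\mathbf n_\phi\,\omega(d\phi)$ with $|u|\le\|\boldsymbol\beta\|_*$.

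Our main result is a counterpart, for binary regression, of Schoenberg's characterization [14] of the distances $d$ for which $e^{-\tau d}$ is a correlation function for all $\tau>0$.

THEOREM 2.1. *For any norm and any function $\eta$ on $D$, the following are equivalent.*

(a) $R_D(\eta)\le2\lambda$.

(b) *The model $\mathcal M(\beta_0+\tau\eta,\tau\lambda)$ exists on $D$ for every $\beta_0\in\mathbb R$ and every $\tau>0$.*

(c) *For some $\beta_0$, this model exists on $D$ for arbitrarily small $\tau>0$.*

The proof follows four lemmas. We use two consequences of compactness throughout: limits of realizable means and correlations are realizable, and a model exists on a set if it exists on every finite subset.

Given logits $\eta_i,\eta_j$ and a weight $w$ with $|\eta_i-\eta_j|\le2w$, let $P_{ij}$ be the law of a binary pair with these logits and correlation $e^{-w}$. Its marginals are denoted by $P_i$ and $P_j$. By (1.2),

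$$(2.5)\qquad P_{ij}(y_j\ne y_i\mid y_i)\le2w.$$

Every function of a binary variable is affine, so $E(Z_j\mid Y_i)=e^{-w}Z_i$. Correlations therefore multiply along a binary Markov chain.

The first lemma concerns the four cells around a crossing of two lines. Indices are taken modulo 4. The sides $12$ and $34$ have weight $w$, and the sides $23$ and $41$ have weight $w'$.

LEMMA 2.1. *Let $w,w'\in(0,1/4]$, $\varepsilon\in(0,1)$ and $\kappa\le\theta_i\le1-\kappa$. Suppose that the logits at the ends of each side differ by at most $2(1-\varepsilon)$ times its weight, and that $\Delta=\eta_1-\eta_2+\eta_3-\eta_4$ satisfies*

$$|\Delta|\le\kappa\varepsilon^2ww'/5.$$

*Then there is a law $Q$ on $\{0,1\}^4$ under which each triple $(y_{i-1},y_i,y_{i+1})$ has the Markov law $T_i=P_{i-1,i}P_{i,i+1}/P_i$.*

PROOF. Put $r=e^{-w}$ and $r'=e^{-w'}$. A signed measure on $\{0,1\}^4$ is freely specified by its 16 product moments $m_I$. Take those of order at most three from the laws $T_i$. This is consistent, because both triples containing an opposite pair give it correlation $rr'$.

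Write $U=Q(1010)$, $V=Q(0101)$, $A_i=T_i(0,1,0)$ and $A_i'=T_i(1,0,1)$. Expanding the indicators gives

$$U=A_2'+A_4'-m_{13}+m_{1234},\qquad V=A_1'+A_3'-m_{24}+m_{1234}.$$

Choose $m_{1234}$ so that $\min(U,V)=0$. It remains to show that $Q\ge0$.

Let $g_i=e^{\eta_i/2}$ and $\Pi=\prod_i(1+g_i^2)$, and put

$$X=g_1g_3,\quad X'=g_2g_4,\quad G=g_1g_2+g_3g_4,\quad G'=g_2g_3+g_4g_1.$$

The pair laws give

$$\begin{aligned}
\Pi A_2'&=X(g_1-rg_2)(g_3-r'g_2)(1+g_4^2),\\
\Pi A_4'&=X(g_1-r'g_4)(g_3-rg_4)(1+g_2^2),\\
\Pi m_{13}&=X(X+rr')(1+g_2^2)(1+g_4^2).
\end{aligned}$$

Hence

$$\Pi(A_2'+A_4'-m_{13})=X\{(X-rr')(1-X'^2)-r(G'+X'G)-r'(G+X'G')\}.$$

The expression for $\Pi(A_1'+A_3'-m_{24})$ is the same with $X$ and $X'$ exchanged. Subtraction yields

$$(2.6)\qquad U-V=\frac{X-X'}{\Pi}\,\{X+X'-rr'(1+XX')-rG'-r'G\}.$$

In particular, $U=V=0$ when $\Delta=0$. This cancellation for additive logits is the basis of the construction.

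The squares of the monomials in $1+XX'+G+G'$ are six distinct terms of $\Pi$, and $X^2,X'^2$ are two others. By the Cauchy–Schwarz inequality, the factor in braces in (2.6) is at most $\sqrt{6\Pi}$ in absolute value. Also,

$$|X-X'|=2\sqrt{XX'}\sinh(|\Delta|/4),\qquad XX'/\Pi=\sigma_1\sigma_2\sigma_3\sigma_4.$$

Adjacent logits differ by at most $1/2$, and $\log\sigma$ is $1/2$-Lipschitz in $\eta$. Since $|\Delta|\le1$, we obtain, for each $i$,

$$|U-V|\le\tfrac54|\Delta|\,e^{1/2}\sigma_i^2\le\tfrac14e^{1/2}\kappa\varepsilon^2ww'\sigma_i^2.$$

On the other hand, (1.2) gives

$$A_i\ge\theta_i(1-\theta_{i-1})(1-\theta_{i+1})(1-e^{-\varepsilon w})(1-e^{-\varepsilon w'})\ge\tfrac34e^{-1/2}\kappa\varepsilon^2ww'\sigma_i^2,$$

where we used $1-e^{-z}\ge7z/8$ on $[0,1/4]$. The same lower bound holds for $A_i'$. As $e<3$, both $U$ and $V$ lie between $0$ and $\min_i\min(A_i,A_i')$.

The configuration with a single 1, at position $i$, has mass $A_i-U$ or $A_i-V$, which lies in $[0,A_i]$. Likewise, the configuration with a single 0 at $i$ has mass in $[0,A_i']$. By (2.5), every conditional probability of a change across a side is at most $1/2$. Therefore

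$$\begin{aligned}
Q(1100)&\ge T_2(1,1,0)-A_3'\ge\tfrac12P_{23}(1,0)-\tfrac12P_{23}(1,0)=0,\\
Q(1111)&\ge T_2(1,1,1)-A_4'\ge\theta_1/4-\theta_1/4=0.
\end{aligned}$$

Rotation and exchange of the two colors cover the remaining configurations. □

We next glue these local laws together. The sweeping method is that of Pickard [11] and Arak and Surgailis [3], used here with marginals that vary between cells.

Let $K$ be a bounded open convex polygon, divided into cells by finitely many distinct weighted lines. Assume that no three lines are concurrent, no two meet on $\partial K$, and none passes through a corner of $K$. Crossings inside $K$ are called vertices. The edge $ij$ between adjacent cells carries the weight of its line.

LEMMA 2.2. *Assign logits to the cells so that every edge law $P_{ij}$ is strictly positive. Suppose that at every vertex $v$ the four surrounding cells admit a law $Q_v$ with Markov triples, as in Lemma 2.1. Then there is a joint law with the assigned logits under which any two cells have correlation $e^{-W}$, where $W$ is the total weight of the lines separating them.*

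PROOF. Choose a direction in which the vertices, the corners of $K$ and the points where the lines meet $\partial K$ all have distinct heights. Sweep a chord across $K$ in order of height, and draw the value of the first cell from its marginal. We maintain the property that the cells on the chord form a Markov chain with pair laws $P_{ij}$. Three events can occur.

1. A new cell $j$ appears at an end of the chord, next to $i$. Draw $y_j$ with conditional probability $P_{ij}/P_i$.
2. An end cell leaves the chord. Nothing is drawn.
3. The chord passes a vertex $v$, and consecutive cells $j,i,k$ become $j,l,k$. Draw $y_l$ with conditional probability $Q_vP_i/(P_{ji}P_{ik})$.

The first two events clearly preserve the property. In the third, the factor $P_{ji}P_{ik}/P_i$ in the law of the chain is replaced by $Q_v$. Summing over $y_i$ leaves $P_{jl}P_{lk}/P_l$, as required. Each cell is convex, so it is drawn exactly once.

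Multiplying the conditional probabilities gives a joint law of the form

$$(2.7)\qquad \prod_vQ_v\ \prod_{ij}P_{ij}^{\alpha_{ij}}\ \prod_iP_i^{\alpha_i}.$$

An edge occurs in the numerator if its lower end lies on $\partial K$, and in the denominator if its upper end is a vertex. Thus $\alpha_{ij}$ is one minus the number of its ends that are vertices.

Now count the factors involving a given variable, with a minus sign for those in a denominator. In each conditional probability the count is 1 for the new variable and 0 for every other variable. Hence

$$\alpha_i=1-\#\{\text{vertices of cell }i\}-\sum_j\alpha_{ij}.$$

It follows that (2.7) does not depend on the direction of the sweep. Under this one law, the cells along every chord in general position form a Markov chain. Any two cells lie on such a chord, and between them it crosses exactly the lines that separate them. Their correlation is therefore $e^{-W}$. □

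LEMMA 2.3. *Let $\psi:\mathbb R^2\to\mathbb R^k$ have a bounded vector density $u$, and let $\eta=F\circ\psi$ with $F\in C^2(\mathbb R^k)$. Let $\kappa>0$ and $\varepsilon\in(0,1)$. Suppose that, for all $s\in\overline K$ and all lines $\ell,\ell'$, we have $\kappa\le\theta(s)\le1-\kappa$ and*

$$|\nabla F(\psi(s))\cdot u(\ell)|\le2(1-\varepsilon)\lambda,\qquad |u(\ell)^T\nabla^2F(\psi(s))u(\ell')|\le\kappa\varepsilon^2\lambda^2/6.$$

*Then $\mathcal M(\eta,\lambda)$ exists on $K$.*

PROOF. Let $M$ be the measure of the set of lines meeting $K$. Draw $\ell_1,\ell_2,\ldots$ independently from the normalized restriction of $\mu$ to this set. Almost surely they are in the general position required above. Give each of the first $n$ lines the weight $w=\lambda M/n$. For a fixed $s_0\in K$, put

$$\psi_n(s)=\psi(s_0)+\frac Mn\sum_{i=1}^nu(\ell_i)\{H_{\ell_i}(s)-H_{\ell_i}(s_0)\}.$$

By the strong law, $\psi_n\to\psi$ almost surely on a countable dense set. The oscillation of $\psi_n$ on a disc is at most $(M/n)\sup|u|$ times the number of lines meeting the disc. The limit of this bound is at most a constant times the radius. Covering $K$ by finitely many small discs shows that the convergence is uniform on $K$.

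The function $\psi_n$ is constant on cells; assign them the logits $F\circ\psi_n$. Across $\ell_i$, $\psi_n$ changes by $\pm(M/n)u(\ell_i)$. Around a crossing of $\ell_i$ and $\ell_j$, its four values form a parallelogram with sides $(M/n)u(\ell_i)$ and $(M/n)u(\ell_j)$. By continuity of the derivatives of $F$, adjacent logits differ by at most $\{2(1-\varepsilon)+o(1)\}w$, and

$$|\Delta|\le\{\kappa\varepsilon^2/6+o(1)\}w^2,$$

uniformly over edges and vertices. For large $n$, Lemmas 2.1 and 2.2 apply with slightly smaller $\kappa$ and $\varepsilon$.

On any fixed finite set of sites, the logits converge to $\eta$. By (2.2), the weight separating $s$ and $t$ converges almost surely to $\lambda\|s-t\|$. Compactness completes the proof. □

The converse uses the idea, taken from combinatorial integral geometry [2], that distances determine the measure of the lines inducing a given partition of a finite set.

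LEMMA 2.4. *Suppose that for each finite $S\subset D$ there are $\tau_k\downarrow0$ and $\eta_k\to\eta$ on $S$ such that $\mathcal M(\beta_0+\tau_k\eta_k,\tau_k\lambda)$ exists on $S$. Then $R_D(\eta)\le2\lambda$.*

PROOF. Take $S$ with $n\ge3$ points, no three collinear. Enlarge it to $S'$ by adding every point of its convex hull at which two lines spanned by $S$ cross. Apply the hypothesis to $S'$. For a nonempty proper subset $I$ of $S'$, put

$$\nu_k(I)=P(Y=1_I\text{ on }S')/(\tau_k\sigma_0^2),$$

where $\sigma_0^2$ is the Bernoulli variance at logit $\beta_0$. By (1.2),

$$\sum_{I\ni s,\ I\not\ni t}\nu_k(I)\longrightarrow\lambda\|s-t\|+\{\eta(s)-\eta(t)\}/2.$$

The $\nu_k$ are thus bounded. A subsequential limit $\nu\ge0$ satisfies

$$(2.8)\qquad \sum_I\nu(I)\delta_I(s,t)=2\lambda\|s-t\|,\qquad \sum_I\nu(I)\{1_I(s)-1_I(t)\}=\eta(s)-\eta(t),$$

where $\delta_I(s,t)=|1_I(s)-1_I(t)|$.

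Suppose $\nu(I)>0$, and color $S'$ by membership of $I$. A norm is additive along segments, so the first identity in (2.8) forces any point between two points of one color to have that color. Consequently, two segments with ends in $S$ and of opposite colors cannot cross. Nor can $z\in S$ lie inside a triangle of the opposite color with corners in $S$. In that case the line from a corner through $z$ would meet the opposite side at a point of $S'$ having the triangle's color, and $z$ would have this color too.

Kirchberger's theorem ([13], Section 1.3) states that a finite two-colored planar set can be strictly separated by a line if every four of its points can. Thus $I$ induces on $S$ either the trivial partition or a partition by a line.

There are exactly $\binom n2$ nontrivial unordered partitions of $S$ by lines [5]. We claim that their vectors $\delta_I$, indexed by pairs in $S$, form a basis. Given a pair $s,t$, let $J$ be the set of points of $S$ strictly on one side of the line through them. Each of $J$, $J\cup\{s\}$, $J\cup\{t\}$ and $J\cup\{s,t\}$ is cut off by a line. The vector

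$$\delta_{J\cup\{s\}}+\delta_{J\cup\{t\}}-\delta_J-\delta_{J\cup\{s,t\}}$$

equals 2 at the pair $s,t$ and 0 at all other pairs. The $\binom n2$ vectors therefore span, which proves the claim.

Comparison of (2.2) and (2.8) now shows that $\nu$ and $2\lambda\mu$ give the same mass to each nontrivial partition of $S$. For coefficients with $\sum_{s\in S}c_s=0$, the second identity in (2.8) gives

$$(2.9)\qquad \Big|\sum_sc_s\eta(s)\Big|\le\sum_I\nu(I)\Big|\sum_sc_s1_I(s)\Big|=2\lambda\int\Big|\sum_sc_sH_\ell(s)\Big|\,\mu(d\ell).$$

The two ends of (2.9) are continuous in the sites, by (1.3) and (2.2), so the inequality holds for every finite subset of $D$. The map $\sum c_sH_\cdot(s)\mapsto\sum c_s\eta(s)$ is thus a linear functional of norm at most $2\lambda$ on a subspace of $L^1(\mu)$. Its Hahn–Banach extension is represented by a function $u$ with $|u|\le2\lambda$, and this is (2.3). □

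PROOF OF THEOREM 2.1. Suppose $R_D(\eta)<2\lambda$. Extend $\eta$ to the plane by (2.3), and apply Lemma 2.3 with $\psi=\eta$ and $F$ the identity. The second derivative vanishes, so the model exists on every polygon and hence on the plane. If $R_D(\eta)=2\lambda$, apply this to $(1-\varepsilon)\eta$ and let $\varepsilon\downarrow0$. Since $R_D(\beta_0+\tau\eta)=\tau R_D(\eta)$, (a) implies (b). Clearly (b) implies (c), and Lemma 2.4 shows that (c) implies (a). □

The theorem describes the parameter space of a regression. Let $\mathbf x(s)$ be a vector of covariates on $D$ which, together with the constant, are linearly independent. Let $\mathcal B(\beta_0,\lambda)$ be the set of $\boldsymbol\beta$ for which $\mathcal M(\beta_0+\boldsymbol\beta\cdot\mathbf x,\lambda)$ exists on $D$, and put $\mathcal B_0=\{\boldsymbol\beta:R_D(\boldsymbol\beta\cdot\mathbf x)\le2\}$.

COROLLARY 2.1. *For all $\beta_0$ and $\lambda$, we have $\lambda\mathcal B_0\subset\mathcal B(\beta_0,\lambda)$. For each $\beta_0$, $\lambda^{-1}\mathcal B(\beta_0,\lambda)\to\mathcal B_0$ in Hausdorff distance as $\lambda\downarrow0$. If $0\in D$ and $\mathbf x$ is positively homogeneous of degree one, then $\mathcal B(\beta_0,\lambda)=\lambda\mathcal B_0$ for every $\lambda$.*

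PROOF. The inclusion is Theorem 2.1. The sets $\lambda^{-1}\mathcal B(\beta_0,\lambda)$ are uniformly bounded by (1.3), and their limit points lie in $\mathcal B_0$ by Lemma 2.4. In the homogeneous case, $s\mapsto Y(\tau s)$ realizes $\mathcal M(\beta_0+\tau\boldsymbol\beta\cdot\mathbf x,\tau\lambda)$ on any finite subset of the plane when $\tau$ is small. Lemma 2.4 then gives $R_{\mathbb R^2}(\boldsymbol\beta\cdot\mathbf x)\le2\lambda$. □

For a single value of $\lambda$, the ridge condition need only be checked over distances comparable to the correlation range.

THEOREM 2.2. *There is a constant $C_0$, depending only on the norm, with the following property. Let $0<\kappa\le\theta\le1-\kappa$ on $\mathbb R^2$, let $\varepsilon\in(0,1)$, and put $L=C_0/(\kappa\varepsilon^2\lambda)$. If $R_{B_j}(\eta)\le2(1-\varepsilon)\lambda$ for each disc $B_j$ of radius $L$ centered at $Lj$, $j\in\mathbb Z^2$, then $\mathcal M(\eta,\lambda)$ exists on $\mathbb R^2$.*

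*Conversely, if $\mathcal M(\eta,\lambda)$ exists near a point $z$, then every pointwise limit of $\{\eta(z+\tau_ks)-\eta(z)\}/\tau_k$, with $\tau_k\downarrow0$, has ridge norm at most $2\lambda$.*

PROOF. Choose a smooth partition of unity $\chi_j(s)=\chi(s/L-j)$, with $\chi_j\ge0$ supported in $B_j$. Use (2.3) to extend $\eta$ from $B_j$ to a function $\psi_j$ with density $|u_j|\le2(1-\varepsilon)\lambda$. By (2.4), the identity map of the plane has a bounded vector density $u_*$. For a polygon $K$, take

$$\psi(s)=(s,(\psi_j(s))_j),\qquad F(s,(z_j)_j)=\sum_j\chi_j(s)z_j,$$

over the finitely many discs meeting $\overline K$. Then $F\circ\psi=\eta$ on $\overline K$.

We have $\psi_j=\eta$ on the support of $\chi_j$, while $\sum\nabla\chi_j=0$ and $\sum\nabla^2\chi_j=0$. The two expressions in Lemma 2.3 therefore reduce to

$$\sum_j\chi_ju_j(\ell)\qquad\text{and}\qquad\sum_j\nabla\chi_j\cdot\{u_*(\ell)u_j(\ell')+u_*(\ell')u_j(\ell)\}.$$

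Their absolute values are at most $2(1-\varepsilon)\lambda$ and $C\lambda/L$, so the lemma applies with $C_0=6C$. For the converse, apply Lemma 2.4 to $Y(z+\tau_ks)$. □

**3. Application to trends and binary covariates.** We begin with three cases in which the parameter space can be found exactly, for every intercept and every range.

THEOREM 3.1. *Suppose that $0\in D$.*

(a) *For $\eta(s)=\beta_0+\boldsymbol\beta\cdot s$, the model exists on $D$ if and only if $\|\boldsymbol\beta\|_*\le2\lambda$.*

(b) *For $\eta(s)=\beta_0+\beta_1q(s)$, where $q$ is a seminorm, it exists on $D$ if and only if $2\lambda\|s\|-|\beta_1|q(s)$ is convex.*

(c) *For the $L_1$ norm, a rectangle $D$ parallel to the axes and $\eta(s)=f(s_1)+g(s_2)$, it exists if and only if $f$ and $g$ are $2\lambda$-Lipschitz.*

PROOF. Necessity in (a) and (c) is (1.3). Sufficiency follows from Theorem 2.1, using (2.4) in (a) and the density $u(0,p)=f'(p)$, $u(\pi/2,p)=g'(p)$ in (c).

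In (b), suppose that $2\lambda\|\cdot\|-|\beta_1|q$ is convex. It is then a seminorm. Uniqueness in (2.1) gives $|\beta_1|\omega_q\le2\lambda\omega$, where $\omega_q$ represents $q$. Thus $\beta_1(d\omega_q/d\omega)(\phi)\operatorname{sgn}p$ is a density bounded by $2\lambda$.

Conversely, suppose that the model exists. The proof of Corollary 2.1 supplies a density $u$ on the plane with $|u|\le2\lambda$. Since $q(\tau s)=|\tau|q(s)$, another such density is

$$u_T(\phi,p)=\frac1{2\log T}\int_1^T\{u(\phi,\tau p)-u(\phi,-\tau p)\}\frac{d\tau}\tau.$$

It differs from $u_T(\phi,1)\operatorname{sgn}p$ by at most $4\lambda\,|\log|p||/\log T$. Hence

$$2\lambda\|s\|\pm\beta_1q(s)=\lim_{T\to\infty}\int|s\cdot\mathbf n_\phi|\{2\lambda\pm u_T(\phi,1)\}\,\omega(d\phi),$$

which is a limit of convex functions. □

For example, take the Euclidean norm and $q(s)=(s_1^2+\delta^2s_2^2)^{1/2}$ with $0\le\delta\le1$. For $\delta>0$, the largest Hessian eigenvalue of $q$ on the unit circle is $1/\delta$, and part (b) gives $|\beta_1|\le2\lambda\delta$. The Fréchet bound gives $|\beta_1|\le2\lambda$ for every $\delta$. Thus distance to a point source ($\delta=1$) can have the full effect allowed by pairs. Distance to a straight road ($\delta=0$) can have none, because any $\beta_1\ne0$ creates a concave kink.

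For the Euclidean norm, Fourier inversion in polar coordinates shows that any smooth compactly supported function $b$ has the density

$$(3.1)\qquad u_b(\phi,p)=\frac{i}{2\pi^2}\int_{-\infty}^\infty k|k|\,\hat b(k\mathbf n_\phi)e^{ikp}\,dk.$$

The ridge norm of $b(s/n)$ is therefore $O(1/n)$. Every smooth large-scale trend $\beta_0+b(s/n)$ is admissible once $n$ is large enough.

We now turn to the setting of [9], where the sites form a rectangular grid in $\mathbb Z^2$. For a unit square with corners $1,2,3,4$ in cyclic order, write $\Box\eta=\eta_1-\eta_2+\eta_3-\eta_4$. Let $\delta_1$ be the largest absolute difference of $\eta$ between neighbors, and let $\delta_2=\max|\Box\eta|$.

THEOREM 3.2. *Take the $L_1$ norm, $\lambda\le1/4$ and $0<\kappa\le\theta\le1-\kappa$. The model exists on the grid if $\delta_1\le\lambda$ and $\delta_2\le\kappa\lambda^2/20$. It exists only if $\delta_1\le2\lambda$ and $\delta_2\le40\lambda^2/\kappa$.*

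PROOF. Separate consecutive rows and columns by lines of weight $\lambda$. Lemmas 2.1 and 2.2, with $\varepsilon=1/2$, give sufficiency.

The bound on $\delta_1$ is (1.3). Since $\Box Y$ is an integer, Lemma A.1 in the Appendix gives

$$|\Box\theta|\le E(\Box Y)^2=\sum_{i=1}^4E(Y_i-Y_{i-1})(Y_i-Y_{i+1})\le16\lambda^2.$$

The logistic function has second derivative at most $1/10$ in absolute value. Taylor expansion at $\eta_1$ thus yields $\sigma_1^2|\Box\eta|\le18\lambda^2$, and $\sigma_1^2\ge\kappa/2$. □

Under the sufficient condition, the sweep simulates the field exactly in time proportional to the number of sites. On a grid with at least two rows and two columns, (2.7) becomes the explicit likelihood

$$\prod_{\text{unit squares}}Q_v\ \prod_{\text{interior sites}}P_i\ \Big/\prod_{\text{sides shared by two squares}}P_{ij}.$$

Now let $\eta=\beta_0+\beta_1x$, with $x$ binary and nonconstant and with $\beta_0$ fixed. If every $\Box x$ vanishes, then $x$ is a row effect plus a column effect. As $x$ takes only two values, one of these is constant, and Theorem 3.1(c) allows $|\beta_1|\le2\lambda$. For every other pattern, the largest admissible $|\beta_1|$ has exact order $\lambda^2$.

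The Euclidean distance gives a different exponent. The next two theorems are proved in the Appendix.

THEOREM 3.3. *Take the Euclidean norm, and fix $\beta_0$ and $p_0\in(0,1)$. Let the $x(s)$ be independent Bernoulli$(p_0)$ variables on an $n\times n$ grid, with $n\ge1/\lambda$. There are constants $c,C$ such that the following holds for the realized covariates, with probability tending to one as $\lambda\downarrow0$, uniformly in $n$. The model $\mathcal M(\beta_0+\beta_1x,\lambda)$ exists whenever*

$$|\beta_1|\le c\lambda^{3/2}(\log n)^{-1/2},$$

*and does not exist whenever*

$$|\beta_1|\ge C\lambda^{3/2}\{\log(1/\lambda)\}^{1/2}.$$

Finally, the fields can be chosen so that linear statistics have the normal approximation on which quasi-likelihood inference relies. Its rate is the one stated in Theorem 2.1 of [9] under a cumulant assumption.

THEOREM 3.4. *Suppose that $\mathcal M(\eta,\lambda')$ exists on a square grid of $N$ sites for some $0<\lambda'<\lambda$; this holds, for example, if $R_{\mathbb R^2}(\eta)<2\lambda$. Then $\mathcal M(\eta,\lambda)$ has a realization with the following property. Whenever $|a_s|\le1$ and $S=\sum_sa_s\{Y(s)-\theta(s)\}$ has variance $v\ge\kappa N$, with $\kappa>0$,*

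$$\sup_z|P(S\le z\sqrt v)-\Phi(z)|\le CN^{-1/2}.$$

*The constant depends only on $\lambda$, $\lambda'$, $\kappa$ and the norm.*

**4. Discussion.** Specifying only means and correlations places strong restrictions on a binary field. Under exponential correlation in the plane, the ridge norm measures these restrictions. For linear trends they are no stronger than the pairwise bounds. For irregular binary covariates under strong correlation, almost all of the interval allowed by pairs corresponds to no distribution. A test of $\beta_1=0$ is unaffected, since the null model always exists. Power calculations and model-based confidence intervals, however, refer to alternatives whose existence must be checked.

The construction extends to other variograms. For a fixed mean, the realizable correlations form a closed convex set. Thus $R_D(\eta)\le2\lambda_0$ suffices for every mixture of the functions $e^{-\lambda\|s-t\|}$ over $\lambda\in[\lambda_0,\infty]$, where $\lambda=\infty$ represents a nugget.

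A nugget also enlarges the parameter space. Suppose that $Y$ realizes $\mathcal M(\eta,\lambda)$ and that $|\eta'-\eta|\le\log(1/a)$ for some $a\in(0,1)$. Given $Y$, draw the $Y'(s)$ independently from the pair laws with logits $\eta(s),\eta'(s)$ and correlation $\sqrt a$. Then $Y'$ has correlation $ae^{-\lambda\|s-t\|}$ at distinct sites. In particular, every binary covariate is admissible when $|\beta_1|\le2\log(1/a)$. The small thresholds in Section 3 concern models without a nugget.

Some restriction on the dimension is essential. Lemma A.2 shows that, for the $L_1$ norm on $\mathbb R^6$, even a linear trend can satisfy the Fréchet bounds and admit no field. We have not settled dimensions three to five, or the Euclidean norm beyond the plane.

In the plane, Theorem 2.1 is exact for the family of scalings. For one value of $\lambda$ and an arbitrary predictor, a gap remains between the two parts of Theorem 2.2. The logarithms in Theorem 3.3 may not be sharp, and our constants are too crude to decide whether the particular model fitted to the Lansing Woods data in [9] exists.

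## APPENDIX

We first record two bounds that hold for every realization of (1.1).

LEMMA A.1. *We have $P\{Y(s)\ne Y(t)\}\le2\lambda\|s-t\|$. If $\|s-z\|+\|z-t\|=\|s-t\|$, then*

$$E\{Y(z)-Y(s)\}\{Y(z)-Y(t)\}=P\{Y(s)=Y(t)\ne Y(z)\}\le4\lambda^2\|s-z\|\,\|z-t\|.$$

PROOF. The first bound follows from (2.5). The product in the second statement is the indicator of the displayed event. Its expectation depends only on first and second moments, and these agree with those of the Markov chain on $s,z,t$. Apply (2.5) to both steps of that chain. □

PROOF OF THEOREM 3.3. Take the grid to be $\{1,\ldots,n\}^2$. Constants depend only on $\beta_0$ and $p_0$.

*Existence.* Choose a smooth radial function $b$, supported in $|s|<1/2$, with $0\le b\le b(0)=1$. Its density (3.1) is a function $u_b(p)$ of $p$ alone and has a bounded derivative. Two integrations by parts give $|u_b(p)|\le C/(1+p^2)$. Extend the predictor to the plane by

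$$\eta(s)=\beta_0+\beta_1p_0+\beta_1\sum_z\{x(z)-p_0\}b(s-z).$$

For $|\beta_1|\le1$, the means lie in a fixed interval $[\kappa,1-\kappa]$. We apply Theorem 2.2 with $\varepsilon=1/2$, so that $L=C/\lambda$.

Only $O(n^2)$ of the discs $B_j$ lie within distance 1 of the grid, and $\eta$ is constant on the others. Let $\Lambda_j$ be the set of sites within distance 1 of $B_j$. On $B_j$, the function $\eta$ has density $\beta_1u_j$, where

$$u_j(\phi,p)=\sum_{z\in\Lambda_j}\{x(z)-p_0\}u_b(p-z\cdot\mathbf n_\phi).$$

A strip of unit width contains $O(L)$ points of $\Lambda_j$, so the squared coefficients in this sum total $O(L)$. By Hoeffding's inequality, for a sufficiently large constant $C$,

$$P\{|u_j(\phi,p)|>C\sqrt{L\log n}\}\le2n^{-10}.$$

The function $u_j$ has Lipschitz constant $O(n^3)$ in $(\phi,p)$, and it is $O(1)$ for $|p|>3n$. A net of mesh $n^{-3}$ in $[0,\pi]\times[-3n,3n]$ has $O(n^7)$ points. A union bound over the net and the discs shows that, with probability $1-O(1/n)$,

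$$\sup_jR_{B_j}(\eta)\le C|\beta_1|\sqrt{\lambda^{-1}\log n}.$$

This is at most $\lambda$ in the stated range, so Theorem 2.2 gives existence.

*Nonexistence.* Suppose that a field exists, so that $|\beta_1|\le2\lambda$ unless $x$ is constant. Let $k=2^J$ be the largest power of two not exceeding $[24\lambda\{\log_2(1/\lambda)\}^{1/2}]^{-1}$. Consider a fixed subgrid, which we translate to $\{0,\ldots,k\}^2$.

For $0\le j<J$, each of its points in $2^j\mathbb Z^2\setminus2^{j+1}\mathbb Z^2$ is the midpoint of two of its points in $2^{j+1}\mathbb Z^2$, each at distance at most $2^j\sqrt2$. There are at most $4k^24^{-j}$ such midpoints. The field is constant on the subgrid if its four corners agree and no midpoint differs from two agreeing ends. By Lemma A.1,

$$P(Y\text{ is not constant on the subgrid})\le6\lambda k+32\lambda^2k^2J\le1/2.$$

Summing over the unit squares of the subgrid, put

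$$W=\sum(\Box x)(\Box Z),\qquad G=\sum(\Box x)^2.$$

When $Y$ is constant there, either $Z=e^{-\eta/2}$ throughout or $Z=-e^{\eta/2}$ throughout. In both cases $Z$ is an affine function of $x$ whose slope has absolute value at least $c|\beta_1|$. Hence

$$(\mathrm A.1)\qquad EW^2\ge c\beta_1^2G^2.$$

The covariance of two variables $\Box Z$ at lag $h$ is a fourth-order difference of $e^{-\lambda|h|}$. For $|h|\le4$ it is $O(\lambda)$, since differences annihilate constants. For $|h|>4$ its absolute value is at most

$$C\sum_{j=1}^4\lambda^j|h|^{j-4}e^{-\lambda|h|}\le C\lambda|h|^{-3}.$$

These bounds sum to $O(\lambda)$ over $\mathbb Z^2$, so $EW^2\le C\lambda G$. With (A.1), this gives $\beta_1^2G\le C\lambda$.

The law of large numbers, applied to squares with disjoint corners, gives $G\ge ck^2$ with probability tending to one. On this event $x$ is nonconstant, and every admissible $\beta_1$ satisfies $\beta_1^2\le C\lambda/k^2\le C\lambda^3\log(1/\lambda)$. □

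PROOF OF THEOREM 3.4. Put $N=n^2$ and $\gamma=\lambda-\lambda'$. Following Switzer [16], divide the plane by a Poisson line process with intensity $\gamma\mu$. In different cells use independent realizations of $\mathcal M(\eta,\lambda')$. Write $s\sim t$ when two sites share a cell. Since $P(s\sim t)=e^{-\gamma\|s-t\|}$, the resulting field realizes $\mathcal M(\eta,\lambda)$.

Given the lines, $S$ is a sum of independent centered contributions. That of cell $i$ is bounded by the number $N_i$ of its sites, and

$$(\mathrm A.2)\qquad E\sum_iN_i^3\le\sum_{s,t,z}e^{-\gamma(\|s-t\|+\|s-z\|)/2}=O(N).$$

The conditional variance of $S$ is

$$V=\sum_{s,t}a_sa_t\sigma(s)\sigma(t)e^{-\lambda'\|s-t\|}1\{s\sim t\},\qquad EV=v.$$

The covariance of $1\{s\sim t\}$ and $1\{s'\sim t'\}$ lies between zero and $\gamma$ times the measure of the lines separating both pairs. Therefore

$$(\mathrm A.3)\qquad \operatorname{var}V\le\gamma\int\Big\{\sum_{s,t}e^{-\lambda'\|s-t\|}|H_\ell(s)-H_\ell(t)|\Big\}^2\mu(d\ell)=O(n^3).$$

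Here the inner sum is at most $C\sum_se^{-c\operatorname{dist}(s,\ell)}=O(n)$, and it vanishes outside a set of lines of measure $O(n)$.

The first two derivatives of $y\mapsto\Phi(z/\sqrt y)$ are bounded on $y\ge1/2$, uniformly in $z$. Let $d_z$ be the first derivative at $y=1$. On $\{V\ge v/2\}$, the classical Berry–Esseen theorem and Taylor's formula give

$$\big|P(S\le z\sqrt v\mid\text{lines})-\Phi(z)-d_z(V/v-1)\big|\le C(V/v-1)^2+Cv^{-3/2}\sum_iN_i^3.$$

On $\{V<v/2\}$ the left side is bounded, so the inequality holds there after enlarging $C$. On taking expectations the linear term disappears, and (A.2) and (A.3) give $O(N^{-1/2})$. □

LEMMA A.2. *For the $L_1$ norm on $\mathbb R^6$, the predictor $\eta(s)=2\lambda\sum_is_i$ satisfies (1.3), but $\mathcal M(\eta,\lambda)$ does not exist.*

PROOF. Condition (1.3) is immediate. Suppose that the field exists, and consider a small cube with corners indexed by $\epsilon\in\{0,1\}^6$. Its logits are $\eta_0+h\sum\epsilon_i$, where $h$ is $2\lambda$ times the side length. Then

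$$\operatorname{cov}(Y_\epsilon,Y_{\epsilon'})=e^{\eta_0}(1-\theta_\epsilon)(1-\theta_{\epsilon'})\prod_{i=1}^6\{1+(e^h-1)\epsilon_i\epsilon_i'\}.$$

Let $W=\sum_\epsilon(-1)^{\sum\epsilon_i}Y_\epsilon$. On expanding the product, a term involving $j$ coordinates contributes $O(h^{j+2(6-j)})$ to $\operatorname{var}W$. Hence $\operatorname{var}W=\sigma^2h^6+O(h^7)$, where $\theta$ and $\sigma$ are evaluated at $\eta_0$. The sixth derivative of the logistic function gives

$$EW=\sigma^2(1-2\theta)(1-60\sigma^2+360\sigma^4)h^6+O(h^7).$$

Since $W$ is an integer, $|EW|\le EW^2$. Letting $h\downarrow0$ yields

$$|(1-2\theta)(1-60\sigma^2+360\sigma^4)|\le1.$$

At a point where $\sigma^2=1/12$, the left side equals $\sqrt{3/2}$, a contradiction. □
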